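\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\WD}{WD}

\title{Short proofs of the robust tail bounds for Wasserstein distance and $f$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birghila, Aigner and Engelke determined the asymptotic size of the largest tail probability in a Wasserstein ball and in an $f$-divergence ball around a reference model. We give short, self-contained proofs of both results, without solving either optimization problem. The Wasserstein bound follows from Markov's inequality and one explicit coupling. The two regimes of the divergence bound follow together from one convexity estimate. The proofs also need fewer assumptions: the reference tail in the first result need not be regularly varying, and the second holds for every convex divergence function.

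\medskip
\noindent\textbf{Key Words.} worst-case tail, model uncertainty, Wasserstein distance, $f$-divergence, elementary proof
\end{abstract}

\section{Introduction}

Estimates of rare-event probabilities depend on the part of a model about which the data say least. A common safeguard is to surround the fitted model $\hat P$ with a ball of radius $\delta$ and to report the largest probability $\overline F^*(x)$ that a member of this ball assigns to $(x,\infty)$. To interpret this number, one needs to know how it compares with the reference tail $p_x=\hat P(x,\infty)$ at high levels $x$.

Several authors have studied such worst cases. \citet{BM} compute worst-case probabilities in optimal transport balls by duality, and \citet{BHM} find the worst-case tail index in R\'enyi balls. \citet{JG} show that a chance constraint over an $f$-divergence ball is an ordinary chance constraint at a modified risk level, and \citet{DM} use this to obtain scaling laws for small risk levels. \citet{Deo} derives growth rates of worst-case tail risk measures for both types of ball. The asymptotic equivalents of $\overline F^*(x)$ considered here are the two main results of \citet[Propositions 3.1 and 3.3]{BAE}, whose proofs are the only ones we know in this generality.

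Those proofs first characterize the optimizer at each level $x$, and then analyze the implicit equation that it satisfies. The purpose of this note is to show that both steps can be omitted.

\begin{enumerate}
\item[(a)] For the Wasserstein distance with ground metric $|y^s-z^s|$, the result is $\overline F^*(x)\sim\delta x^{-s}$. The original proof uses strong duality, the existence of an optimal transport plan, two arguments by contradiction to control the Lagrange multiplier, and Karamata's theorem. We replace these by a direct two-sided bound.

\item[(b)] For an $f$-divergence, the result is that $\overline F^*(x)\sim p_xf^\leftarrow(\delta/p_x)$ if $f$ is superlinear, and that $\overline F^*(x)$ has an explicit positive limit otherwise. The original proof uses compactness and a Lagrangian calculation to reach a scalar equation. It then studies the accumulation points of the root, separately in the two regimes, and inverts $f$ by the theory of regular variation. We observe instead that, by convexity, a candidate value that uses up the budget $\delta$ within some factor is optimal within the same factor. In both regimes it remains only to substitute the claimed answer.
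\end{enumerate}

The tools are classical. The upper bound in (a) adapts the usual comparison of the Prokhorov and Wasserstein metrics \citep[see][]{GS}. The lower bound sends a small mass far away, a familiar device in Wasserstein robust optimization \citep[e.g.,][]{EK}. In (b), the reduction to two-point distributions is the data processing inequality of \citet{Cs}. It is used to bound probabilities of events by \citet{EGI}, who obtain upper bounds of the type $pf^{-1}(\cdot/p)$, and systematically by \citet{LFG}. This known reduction already replaces the Lagrangian calculation, but it leaves the scalar equation to be analyzed. Our contribution is to remove that analysis too, and to show that the two elementary estimates in (a) give the exact constant.

Section~\ref{sec:background} records the one fact about heavy tails that we need. Section~\ref{sec:main} states and proves the two results, and Section~\ref{sec:num} illustrates the divergence estimate at finite levels.

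\section{Background on heavy tails}\label{sec:background}

The tail $p_x=\hat P(x,\infty)$ is regularly varying with tail index $\hat\beta>0$ if it is positive and $p_{tx}/p_x\to t^{-\hat\beta}$ as $x\to\infty$, for each $t>0$. In that case
\begin{equation}\label{eq:small}
x^sp_x\to0,\qquad x\to\infty,
\end{equation}
for every $0<s<\hat\beta$. Indeed, $h(x)=x^sp_x$ satisfies $h(2x)/h(x)\to2^{s-\hat\beta}<1$. Hence there are $\gamma<1$ and $a>0$ with $h(2x)\le\gamma h(x)$ for $x\ge a$, and so $h\le\gamma^k(2a)^s$ on $[2^ka,2^{k+1}a]$ for all $k\ge0$.

\section{Worst-case tail bounds}\label{sec:main}

\subsection{Problem formulation}

Fix a probability measure $\hat P$ on $[0,\infty)$ and a radius $\delta\in(0,\infty)$. For a discrepancy $\mathcal D$ between probability measures on this space, the worst-case tail is
\[
\overline F^*_{\mathcal D}(x):=\sup\{P(x,\infty):\ \mathcal D(P,\hat P)\le\delta\}.
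\]
We never need the supremum to be attained. Limits are taken as $x\to\infty$ unless stated otherwise, and $a_x\sim b_x$ means $a_x/b_x\to1$.

\subsection{Tail bounds for the Wasserstein distance}

\begin{definition}
For $s\ge1$, the Wasserstein distance of order one with ground metric $|y^s-z^s|$ is
\[
\WD(P,\hat P):=\inf\mathbb E|Y^s-X^s|,
\]
where the infimum runs over all couplings of $Y$ with law $P$ and $X$ with law $\hat P$.
\end{definition}

The following statement contains Proposition 3.1 of \citet{BAE}.

\begin{proposition}\label{prop:W}
Suppose that $x^sp_x\to0$, as is the case by \eqref{eq:small} if the tail of $\hat P$ is regularly varying with tail index $\hat\beta>s$. Then
\[
\overline F^*_{\WD}(x)\sim\delta x^{-s}.
\]
In particular, the worst-case tail has tail index $s$.
\end{proposition}

\begin{proof}
We show that, whenever $x^s\ge\delta$ and $0<u<x$,
\begin{equation}\label{eq:W}
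\frac{\delta}{x^s}\ \le\ \overline F^*_{\WD}(x)\ \le\ p_u+\frac{\delta}{x^s-u^s}.
\end{equation}

For the upper bound, take $P$ in the ball and any coupling $(Y,X)$ of $P$ and $\hat P$. If $Y>x$, then $X>u$ or $Y^s-X^s>x^s-u^s$. Markov's inequality gives
\[
P(x,\infty)\le p_u+\frac{\mathbb E|Y^s-X^s|}{x^s-u^s},
\]
and we take the infimum over couplings.

For the lower bound, fix $z>x$. Let $X$ have law $\hat P$ and let $B$ be an independent event of probability $\delta z^{-s}$. Put $Y=\max(X,z)$ on $B$ and $Y=X$ otherwise. Then $|Y^s-X^s|\le z^s\mathbf 1_B$, so the law of $Y$ lies in the ball. Since $Y>x$ on $B$, we get $\overline F^*_{\WD}(x)\ge\delta z^{-s}$, and we let $z\downarrow x$.

Now take $u=\eta x$ in \eqref{eq:W}, with $\eta\in(0,1)$ fixed. As $x^sp_{\eta x}\to0$,
\[
\delta\le x^s\,\overline F^*_{\WD}(x)\le\frac{\delta}{1-\eta^s}+o(1).
\]
Letting $x\to\infty$ and then $\eta\downarrow0$ completes the proof.
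\end{proof}

\begin{remark}
The condition $x^sp_x\to0$ is also necessary. The variable $Y$ constructed above exceeds $x$ with probability exactly $\delta z^{-s}+(1-\delta z^{-s})p_x$. Hence $x^s\overline F^*_{\WD}(x)\ge\delta+(1-\delta x^{-s})x^sp_x$ for $x^s\ge\delta$.
\end{remark}

\subsection{Tail bounds for $f$-divergences}

\begin{definition}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put
\[
f(0):=\lim_{y\downarrow0}f(y),\qquad
f^*(0):=\lim_{y\to\infty}\frac{f(y)}y,\qquad
f^\leftarrow(y):=\inf\{z\ge1:\ f(z)\ge y\}.
\]
Both limits exist in $(-\infty,\infty]$ by convexity. The $f$-divergence of $P\ll\hat P$ is $D_f(P\Vert\hat P):=\mathbb E_{\hat P}[f(dP/d\hat P)]$, and the corresponding worst-case tail is
\[
\overline F^*_f(x):=\sup\{P(x,\infty):\ P\ll\hat P,\ D_f(P\Vert\hat P)\le\delta\}.
\]
\end{definition}

When $0<p_x<1$, we define
\begin{equation}\label{eq:cost}
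C_x(q):=p_x\,f\Big(\frac q{p_x}\Big)+(1-p_x)\,f\Big(\frac{1-q}{1-p_x}\Big),\qquad q\in[0,1].
\end{equation}
This is the cost of giving $(x,\infty)$ probability $q$, and it is finite for $q\in(0,1)$. The next lemma locates the worst-case tail from the cost of a single candidate $r$.

\begin{lemma}\label{lem:candidate}
If $0<p_x<r<1$ and $C_x(r)>0$, then
\[
\min\Big\{1,\frac{\delta}{C_x(r)}\Big\}\ \le\ \frac{\overline F^*_f(x)}{r}\ \le\ \max\Big\{1,\frac{\delta}{C_x(r)}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $p=p_x$ and $C=C_x$. If $P\ll\hat P$ and $P(x,\infty)=q$, then the $\hat P$-averages of $dP/d\hat P$ over $(x,\infty)$ and over its complement are $q/p$ and $(1-q)/(1-p)$. Jensen's inequality on these two sets gives $D_f(P\Vert\hat P)\ge C(q)$, with equality for the density that is constant on each of them. Therefore
\begin{equation}\label{eq:twopoint}
\overline F^*_f(x)=\sup\{q\in[0,1]:\ C(q)\le\delta\}.
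\end{equation}

The function $C$ is convex and $C(p)=0$. Thus, if $q>r$ and $C(q)\le\delta$, then
\[
C(r)\le\frac{r-p}{q-p}\,\delta\le\frac rq\,\delta,
\]
so that $q/r\le\delta/C(r)$. This proves the upper bound. For the lower bound, let $\theta=\min\{1,\delta/C(r)\}$. The point $q=\theta r+(1-\theta)p$ satisfies $q\ge\theta r$ and $C(q)\le\theta C(r)\le\delta$.
\end{proof}

The following statement contains Proposition 3.3 of \citet{BAE}, with a misprinted sign corrected; see Remark~\ref{rem:compare}.

\begin{proposition}\label{prop:f}
Let $f$ be convex with $f(1)=0$, and let $0<\delta<f(0)+f^*(0)$. Suppose that $p_x>0$ for all large $x$ and $p_x\to0$.
\begin{enumerate}
\item[(i)] If $f^*(0)=\infty$, then $\overline F^*_f(x)\sim p_x\,f^\leftarrow(\delta/p_x)$.
\item[(ii)] If $f^*(0)<\infty$, then $\overline F^*_f(x)\to\ell$, where $\ell$ is the only solution in $(0,1]$ of
\begin{equation}\label{eq:ell}
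\ell f^*(0)+f(1-\ell)=\delta.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:candidate}, we have $\overline F^*_f(x)\sim r_x$ as soon as $p_x<r_x<1$ for large $x$ and $C_x(r_x)\to\delta$. We check this for the two claimed answers, using that the convex function $f$ is continuous on $(0,\infty)$.

(i) Let $b_x=f^\leftarrow(\delta/p_x)$ and $r_x=p_xb_x$. Since $f(1)=0$ and $f(y)\to\infty$ as $y\to\infty$, continuity gives $1<b_x<\infty$ and $f(b_x)=\delta/p_x\to\infty$. Hence $b_x\to\infty$ and $p_x<r_x=\delta b_x/f(b_x)\to0$. Consequently,
\[
C_x(r_x)=\delta+(1-p_x)\,f\Big(\frac{1-r_x}{1-p_x}\Big)\to\delta+f(1)=\delta.
\]

(ii) As $\ell$ runs from $0$ to $1$, the left-hand side of \eqref{eq:ell} moves continuously from $0$ to the possibly infinite value $f^*(0)+f(0)>\delta$. So a solution exists, and every solution lies in $(0,1)$. Take any solution $\ell$ and put $r_x=\ell$. Then
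\[
C_x(\ell)=\ell\,\frac{f(\ell/p_x)}{\ell/p_x}+(1-p_x)\,f\Big(\frac{1-\ell}{1-p_x}\Big)\to\ell f^*(0)+f(1-\ell)=\delta.
\]
Thus $\overline F^*_f(x)\to\ell$. Since a function has at most one limit, the solution is unique.
\end{proof}

\begin{remark}\label{rem:compare}
\citet{BAE} assume in addition that $f$ is continuously differentiable, strictly convex and regularly varying, with $f'(1)=0$. None of this is needed above. They also work on $[0,\infty]$ for compactness. Our proof applies there unchanged, since it uses only that $(x,\infty)$ is an event of probability $p_x$.

In the June 2021 version of their paper, the proposition displays \eqref{eq:ell} with a minus sign before $f(1-\ell)$, whereas their Appendix B and their examples use the plus sign. The plus sign is the correct one. For $f(y)=(y-1)^2/(y+1)$ and $\delta=1$, the equation with the minus sign reads $\ell-\ell^2/(2-\ell)=1$ and has no solution in $(0,1]$.
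\end{remark}

\begin{example}
Table~\ref{tab:examples} evaluates Proposition~\ref{prop:f} for common divergences. In the first two rows $f(y)\sim y\log y$, so $\log b_x\sim\log f(b_x)\sim\log(1/p_x)$ and $r_x=\delta b_x/f(b_x)\sim\delta/\log(1/p_x)$. In the third, $f^\leftarrow(y)=(1+(\alpha-1)y)^{1/\alpha}$. The last two rows solve \eqref{eq:ell} with $f^*(0)=1$. The first four rows agree with Table 1 of \citet{BAE}, while total variation falls outside their assumptions.
\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Divergence & $f(y)$ & Asymptotic equivalent of $\overline F^*_f(x)$\\
\hline\hline
Kullback--Leibler & $y\log y$ & $\delta/\log(1/p_x)$\\
Jeffreys & $(y-1)\log y$ & $\delta/\log(1/p_x)$\\
Hellinger of order $\alpha>1$ & $(y^\alpha-1)/(\alpha-1)$ & $\{(\alpha-1)\delta\}^{1/\alpha}\,p_x^{1-1/\alpha}$\\
Triangle discrimination, $\delta<2$ & $(y-1)^2/(y+1)$ & $2\delta/(\delta+2)$\\
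Total variation, $\delta<2$ & $|y-1|$ & $\delta/2$\\
\hline
\end{tabular}
\caption{Worst-case tails given by Proposition~\ref{prop:f}.}\label{tab:examples}
\end{table}

\section{Numerical example}\label{sec:num}

Lemma~\ref{lem:candidate} also bounds the error of the asymptotic formula at a finite level. We illustrate this with the $\chi^2$-divergence, $f(y)=(y-1)^2$, for which the exact value is available. Here \eqref{eq:cost} becomes $C_x(q)=(q-p_x)^2/\{p_x(1-p_x)\}$. The candidate from Proposition~\ref{prop:f} is $r_x=p_x+\sqrt{\delta p_x}$, and its cost is $\delta/(1-p_x)$. Whenever $r_x<1$, the lemma therefore gives
\[
(1-p_x)\,r_x\le\overline F^*_f(x)\le r_x.
\]
For $\delta=0.01$ and $p_x=10^{-4}$, this places $10^3\,\overline F^*_f(x)$ between $1.09989$ and $1.10000$. By \eqref{eq:twopoint}, the exact value of $\overline F^*_f(x)$ is $p_x+\sqrt{\delta p_x(1-p_x)}\approx1.09995\times10^{-3}$.

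\end{document}
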